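# Continuity corrected normal approximations to multinomial and related laws: second order bounds and the limiting error in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely supported strongly Rayleigh laws on $\mathbb Z^d$, for example multinomial, Poisson multinomial, or multivariate hypergeometric ones, with a covariance matrix $\Sigma$ having smallest eigenvalue $\sigma^2>0$. For $\sigma$ above a universal constant, the total variation error of the continuity corrected normal approximation has the exact order $\min\{1,|\kappa_3|+|\Sigma^{-1}|\}$. Here $\kappa_3$ is the standardised third cumulant tensor and the norms are Euclidean. For symmetric laws the error is thus $O(\sqrt d/\sigma^2)$. As $\sigma\to\infty$, the error equals $2\Phi(s/2)-1+o(1)$, uniformly in the dimension and the law, with $s$ explicit in the cumulants of orders two to four.

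If $\kappa_3$ and the diagonal of $\Sigma^{-1}$ have small norms, we also obtain expansions of every order for the point probabilities, with remainders bounded in $\ell^1$. All constants are independent of the dimension, but we do not compute them.

## 0. Introduction

For a symmetric binomial law $P$ with mean $\mu$ and variance $\sigma^2$, the normal approximation with continuity correction satisfies

$$\Big|P(\{k,\dots,\ell\})-\mathrm N_{\mu,\sigma^2}\big([k-\tfrac12,\ell+\tfrac12]\big)\Big|\le \frac{\Phi(-3/\sqrt2)}{\sigma^2}\qquad\text{for integers }k\le \ell. \tag{0.1}$$

This result of van Nerven (2024) is Theorem 3.1 in Mattner (2025). Without the correction, the error has the exact order $1/\sigma$. Theorem 1.1 in the same paper gives that order for binomial, hypergeometric, and Poisson laws alike, since all are Bernoulli convolutions or limits of these.

For counts in many categories, (0.1) says nothing about events involving all counts together. Nor does a limit theorem in fixed dimension tell us how many categories can be afforded. So one would like to know, for each given law, how accurate the corrected approximation is and where it breaks down.

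Theorem 1.1 answers this for strongly Rayleigh laws with large $\sigma$. These laws are the multivariate counterparts of Bernoulli convolutions. For the symmetric ones, the approximation remains valid as long as $d=o(\sigma^4)$, whereas an error bound of order $\sqrt d/\sigma$ is useful only for $d=o(\sigma^2)$. In the range between, the normal density may vary by a large factor within a single unit cube. Theorem 2.1 gives refinements for point probabilities. Both theorems rest on Theorem 3.1, which says that a uniformly small complex exponential tilt hardly changes the variance of any linear statistic.

The closest earlier results known to us are the following.

- For strongly Rayleigh laws in fixed dimension, Ghosh, Liggett and Pemantle (2017) proved weak convergence to normality. Michelen and Sahasrabudhe (2019, Theorem 1.6) did so under the optimal variance condition.
- For Poisson multinomial laws, total variation bounds are due to Valiant and Valiant (2011), Daskalakis, De, Kamath and Tzamos (2016), and Diakonikolas, Kane and Stewart (2016, Theorem 5.1). The last has the order $d^{7/2}(\log\sigma)^{3/2}/\sigma$, with $\sigma^2$ there the smallest nontrivial eigenvalue for all $d+1$ counts.
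- Carter (2002) and Ouimet (2021) treat multinomial laws through Stirling's formula.
- Lattice Edgeworth expansions for independent sums in fixed dimension are classical, see Bhattacharya and Ranga Rao (2010). In growing dimension, pointwise formulae with cumulant corrections are known for particular counting problems under density or expansion assumptions, see McKay (1990), Barvinok and Hartigan (2013), and Isaev, Iyer and McKay (2020).

Each theorem is followed by remarks with examples and limitations. The proofs are in sections 4–6, where borrowed methods are credited.

We write $c,C$ for positive universal constants, which may change from line to line, and indicate other dependencies by subscripts. For a vector, matrix, or tensor $T$, we let $|T|$ be the square root of the sum of the squared moduli of its entries. Further, $\|u\|_\infty:=\max_a|u_a|$, and $Z$ is a standard normal vector.

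A random vector $X$ has the law $P$, mean $\mu$, and nonsingular covariance matrix $\Sigma$ with smallest eigenvalue $\sigma^2$. We write $P(x)$ for $P(\{x\})$, and $\varphi$ for the density of $\mathrm N_{\mu,\Sigma}$. We put

$$G:=\Sigma^{-1},\qquad g_a:=G_{aa},\qquad g:=\max_a g_a,\qquad \varepsilon:=\Big(\sum_a g_a^2\Big)^{1/2}.$$

Thus $g\le\sigma^{-2}$ and $g\le\varepsilon\le|G|\le\sqrt d/\sigma^2$. With a real square matrix $H$ satisfying $HH^{\mathsf T}=G$, we standardise by $y=y(x):=H^{\mathsf T}(x-\mu)$ and $Y:=y(X)$. The tensor of the joint cumulants of order $m$ of $Y$ is $\kappa_m$. Its norm does not depend on the choice of $H$, and $|\kappa_3|^2$ is Mardia's (1970) skewness.

## 1. Normal approximations to strongly Rayleigh laws, and hence also to multinomial and hypergeometric ones

We call a law $P$ on $\mathbb Z^d$ *strongly Rayleigh* if its support is finite and

$$\sum_x P(x)\,z_1^{x_1}\cdots z_d^{x_d}\ne0\qquad\text{whenever }\operatorname{Im}z_1,\dots,\operatorname{Im}z_d>0.$$

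For $d=1$ these are the shifted Bernoulli convolutions. The error of the continuity corrected normal approximation is

$$\Delta:=\max_{A\subseteq\mathbb Z^d}\Big|P(A)-\mathrm N_{\mu,\Sigma}\big(A+[-\tfrac12,\tfrac12]^d\big)\Big|.$$

**Theorem 1.1.** *There are universal constants $c,C>0$ and a universal function $\omega$ with $\lim_{t\to\infty}\omega(t)=0$ such that the following holds for every $d$ and every strongly Rayleigh law on $\mathbb Z^d$ with nonsingular $\Sigma$. We have*

$$\Delta\le C\,\big(|\kappa_3|+|\Sigma^{-1}|\big), \tag{1.1}$$

$$\Delta\ge c\,\min\big\{1,\ |\kappa_3|+|\Sigma^{-1}|\big\}\qquad\text{if }\sigma\ge C, \tag{1.2}$$

*and*

$$\big|\Delta-\big(2\Phi(s/2)-1\big)\big|\le\omega(\sigma),\qquad\text{where}\quad s:=\sqrt{\frac{|\kappa_3|^2}{6}+\frac{|\kappa_4|^2}{24}+\frac{|\Sigma^{-1}|^2}{288}}. \tag{1.3}$$

**Remarks 1.2.**

**(a)** The class contains the Poisson multinomial laws, that is, the laws of category counts in independent, not necessarily identical, trials. It also contains the multivariate hypergeometric laws, and the laws of counts in disjoint sets under finite determinantal measures with Hermitian kernels. See Borcea, Brändén and Liggett (2009). If the counts have a constant sum, one of them, numbered $0$, is omitted.

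**(b)** If $P$ is symmetric about $\mu$, then $\kappa_3=0$, and we get the analogue

$$\Delta\le C\,|\Sigma^{-1}|\le C\sqrt d/\sigma^2$$

of (0.1). For $d$ independent symmetric binomial variables with variance $\sigma^2$, we have $s^2=d/(72\sigma^4)$. So the range $d=o(\sigma^4)$ cannot be enlarged.

**(c)** Suppose that half of $N$ balls are drawn without replacement, with $N_a\ge1$ balls of colour $a\in\{0,\dots,d\}$. This law is symmetric, and $G_{ab}=4(1-\frac1N)(\delta_{ab}/N_a+1/N_0)$. For $\sigma\ge C$, the error therefore has the exact order

$$\min\Big\{1,\ \Big(\sum_{a=1}^dN_a^{-2}\Big)^{1/2}+\frac d{N_0}\Big\}.$$

**(d)** By Theorem 3.1, always $|\kappa_3|^2\le C\operatorname{tr}G$ and $|\kappa_4|\le C\varepsilon$. Hence $s$ has the exact order $|\kappa_3|+|G|$. Since $\Delta\le1$, inequality (1.1) also implies the first order bound $\Delta\le C\sqrt{\operatorname{tr}G}\le C\sqrt d/\sigma$.

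**(e)** Some restriction on $\sigma$ is needed in (1.2), as Bernoulli laws with $p\to0$ show. The approximation (1.3) is additive, and no relative accuracy is claimed for small $s$.

## 2. Refined normal approximations to point probabilities

The term $|\Sigma^{-1}|^2/288$ in (1.3) comes from the variance $\frac1{12}$ which rounding adds to each coordinate. If we instead compare $P$ with the normal density, then the diagonal of $\Sigma^{-1}$ suffices. With the monic multivariate Hermite polynomials $\mathrm{He}_\alpha$ for the standard normal law, let

$$p_k(y):=\sum_{\alpha_1+\dots+\alpha_d\le k}\frac{\mathrm E\,\mathrm{He}_\alpha(Y)}{\alpha!}\,\mathrm{He}_\alpha(y)$$

be the Gram–Charlier polynomial of order $k$.

**Theorem 2.1.** *Let $P$ be strongly Rayleigh on $\mathbb Z^d$ with nonsingular $\Sigma$. If $|\kappa_3|+\varepsilon\le c$, then*

$$\sum_{x\in\mathbb Z^d}|P(x)-\varphi(x)|\le C\,(|\kappa_3|+\varepsilon) \tag{2.1}$$

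*and, for every $k\ge2$,*

$$\sum_{x\in\mathbb Z^d}|P(x)-\varphi(x)p_k(y)|\le C_k\big(|\kappa_3|^{(k+1)/3}+\varepsilon^{(k+1)/4}\big). \tag{2.2}$$

*Along any sequence of strongly Rayleigh laws with nonsingular $\Sigma$, in arbitrary dimensions, with $g\to0$ and $|\kappa_3|+\varepsilon$ merely bounded, we have*

$$\frac12\sum_{x\in\mathbb Z^d}|P(x)-\varphi(x)|=2\Phi\Big(\tfrac12\sqrt{|\kappa_3|^2/6+|\kappa_4|^2/24}\,\Big)-1+o(1). \tag{2.3}$$

**Remarks 2.2.**

**(a)** Orient the edges of a connected loopless graph on $\{0,\dots,d\}$ by independent fair coins, and let $X_a$ be the outdegree of $a\ge1$. The generating function is $\prod_{\{a,b\}}(z_a+z_b)/2$, taken over the edges and with $z_0=1$. So $P$ is symmetric and strongly Rayleigh. Here $4\Sigma$ is the reduced Laplacian, and $g_a/4$ is the effective resistance $R_a$ between $a$ and $0$. Thus the entire score sequence is normal in the sense of (2.1), with error at most $C(\sum_aR_a^2)^{1/2}$, whenever this is small. No expansion property is required.

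**(b)** If the graph in (a) is $n$-regular with all $R_a\le A/n$, then the error has the exact order $\sqrt d/n$ once this ratio is small, with constants depending on $A$. For random tournaments the order is $d^{-1/2}$. By contrast, $\operatorname{tr}G\ge4d/n\ge4$ for every simple regular graph, so a bound in terms of $\operatorname{tr}G$ cannot give convergence here.

**(c)** For $n$ trials with $d+1$ equally likely outcomes, $|\kappa_3|^2=d(d-1)/n$ and $g_a=2(d+1)/n$. If $n\to\infty$ and $d^2/n\to t<\infty$, then (2.3) has the limit $2\Phi(\sqrt{t/24}\,)-1$.

## 3. Bounds for the cumulant generating function

Let $K(\zeta):=\log\mathrm E\,e^{\zeta\cdot(X-\mu)}$ and $\widetilde K(z):=K(Hz)$, with the dot denoting the bilinear product. For $v\in\mathbb C^d$ let $|v|_\Sigma^2:=\bar v^{\mathsf T}\Sigma v$.

**Theorem 3.1.** *There is a universal $r\in\,]0,1]$ such that, for every strongly Rayleigh law with nonsingular $\Sigma$, the function $K$ is holomorphic near $\{\zeta\in\mathbb C^d:\|\zeta\|_\infty\le2r\}$. On this set, for $m\ge3$ and complex vectors $v,v',u_i$,*

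$$\big|D^2K(\zeta)[v,v']-v^{\mathsf T}\Sigma v'\big|\le\tfrac18|v|_\Sigma|v'|_\Sigma, \tag{3.1}$$

$$\big|D^mK(\zeta)[v,v',u_1,\dots,u_{m-2}]\big|\le C_m|v|_\Sigma|v'|_\Sigma\prod_i\|u_i\|_\infty. \tag{3.2}$$

*For $\|Hz\|_\infty\le2r$, $m\ge3$, and unit vectors $e\in\mathbb R^d$,*

$$\big|D^m\widetilde K(z)[e,\cdot,\dots,\cdot]\big|^2\le C_m\,g^{m-2},\qquad \big|D^m\widetilde K(z)\big|^2\le C_m\sum_ag_a^{m-2}. \tag{3.3}$$

**Remarks 3.2.**

**(a)** For Poisson multinomial laws, (3.1) can be checked for one trial and then summed. In general there are no independent summands, and $|v|_\Sigma^2$ may be far smaller than $\sum_a|v_a|^2\Sigma_{aa}$.

**(b)** Inequality (3.2) is a form of self-concordance with respect to the maximum norm. We need it at complex points and with constants independent of $d$.

## 4. Proofs for section 3

A polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane. We use two known facts.

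First, differentiating a stable polynomial, or fixing a variable at a real value, gives a stable polynomial or zero (Wagner 2011, Lemma 2.4). Hence the strongly Rayleigh property survives taking marginals and conditioning on the values of some coordinates. It clearly also survives integer shifts, the reflection $x\mapsto-x$, convolutions, and real exponential tilts.

Second, the homogenisation of a stable polynomial with nonnegative coefficients is stable (Borcea, Brändén and Liggett 2009, Theorem 4.5).

We also use that every homogeneous polynomial $q$ of degree $n$ satisfies

$$\sup_{u\in\mathbb C^N,\ \|u\|_\infty\le1}|q(u)|\le(8\mathrm e)^n\sup_{u\in[0,1]^N}|q(u)|. \tag{4.1}$$

Indeed, its symmetric multilinear form is $\frac1{n!}\sum_{J\subseteq\{1,\dots,n\}}(-1)^{n-|J|}q(\sum_{j\in J}u_j)$. For $u_j\in[0,1]^N$, this costs at most the factor $2^nn^n/n!\le(2\mathrm e)^n$. Splitting complex vectors into four nonnegative ones costs another $4^n$.

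*Proof of Theorem 3.1.* After a shift, the generating function is a polynomial. In steps 1–3 we append a coordinate $X_0$ such that $(X_0,\dots,X_d)$ has its homogenisation $f$ as generating function. By stability and homogeneity, $f$ does not vanish at points whose coordinates are nonzero with arguments in a common open interval of length $\pi$. So $K$, now in $d+1$ variables, is holomorphic for $\|\operatorname{Im}\zeta\|_\infty<\pi/2$. The original $K$ is its restriction to $\zeta_0=0$.

For disjoint $L,R\subseteq\{0,\dots,d\}$, put

$$w_\zeta(L,R):=-D^2K(\zeta)[1_L,1_R].$$

This is symmetric, and additive in each of the two sets.

**1.** Let $L,B$ be disjoint, $R\subseteq B$, and $\theta$ real. We claim that, with a universal $r_1\in\,]0,1]$,

$$w_\theta(L,B)\ge0,\qquad |w_{\theta+\zeta}(L,R)|\le C\,w_\theta(L,B) \tag{4.2}$$

for complex $\zeta$ supported in $B$ with $\|\zeta\|_\infty\le r_1$.

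By tilting, we may assume $\theta=0$. For $v$ supported in $B$, let

$$\psi(v):=\sum_{a\in L}\frac{\partial_af}{f}(1+v),$$

and let $\psi_n$ be its homogeneous Taylor terms. Then $DK(\zeta)[1_L]=\psi(e^\zeta-1)-\psi(0)$.

If all coordinates are in the upper half-plane, factorising $f$ in $z_a$ shows $\operatorname{Im}(\partial_af/f)\le0$. Let $v\in[0,1]^B$. By continuity, the real rational function $\tau\mapsto\psi(\tau v)$ maps the upper half-plane into the closed lower one. It has no pole in $]-1,\infty[$. Hence

$$\psi(\tau v)=\alpha-\beta\tau+\sum_j\frac{c_j}{\tau+\rho_j}\qquad\text{with }\beta,c_j\ge0,\quad\rho_j\ge1.$$

Comparing coefficients gives

$$|\psi_n(v)|\le-\psi_1(v)=\sum_{b\in B}v_b\,w_0(L,\{b\})\qquad\text{for }n\ge1.$$

So each $w_0(L,\{b\})$ is nonnegative, and $|\psi_n|\le w_0(L,B)$ on $[0,1]^B$. By (4.1), we get $|\psi(v)-\psi(0)|\le w_0(L,B)$ for complex $v$ with $\|v\|_\infty\le1/(16\mathrm e)$. Cauchy's estimate in the direction $1_R$ yields (4.2).

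**2.** Let $A\supseteq L$ and $B\supseteq R$ be disjoint. Let $u$ be real and supported in $A\cup B$, with $\|u\|_\infty\le1$. We claim

$$|w_{\tau u}(L,R)|\le C\,w_0(A,B)\qquad\text{for complex }\tau\text{ with }|\tau|\le r_2:=r_1/6. \tag{4.3}$$

We use S. N. Bernstein's argument for separately analytic functions. Let $F(\tau_1,\tau_2):=w_\zeta(L,R)$ with $\zeta=\frac{r_1}2(\tau_1u1_A+\tau_2u1_B)$. If $\tau_1\in[-1,1]$ and $|\tau_2|\le2$, then two applications of (4.2), the second with the roles of the sets exchanged, give

$$|F(\tau_1,\tau_2)|\le C\,w_{r_1\tau_1u1_A/2}(L,B)\le C^2w_0(A,B)=:M.$$

The same bound holds if $\tau_2\in[-1,1]$ and $|\tau_1|\le2$.

Let $\mathcal E_\rho$ be the filled ellipse with foci $\pm1$ and sum of semiaxes $\rho$. The $j$th Chebyshev coefficient of a function holomorphic and bounded by $M$ on $\mathcal E_\rho$ is at most $2M\rho^{-j}$ in modulus. The $j$th Chebyshev polynomial is bounded by $\rho^j$ there.

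As $\mathcal E_3$ lies in the disc of radius $2$, the double Chebyshev coefficients of $F$ satisfy

$$|c_{jk}|\le4M\,3^{-\max\{j,k\}}\le4M\,3^{-(j+k)/2}.$$

Since $\frac32<\sqrt3$, the double series converges uniformly on $\mathcal E_{3/2}\times\mathcal E_{3/2}$ and is bounded by $CM$. It equals $F$ there by the identity theorem. As $\mathcal E_{3/2}$ contains the disc of radius $\frac13$, we get (4.3).

**3.** Now let $u,v$ be arbitrary real vectors with $\|u\|_\infty\le1$, and let $n\ge1$. Since $\sum_aX_a$ is constant, the rows of $D^2K(\zeta)$ sum to zero. Therefore

$$D^2K(\zeta)[v,v]=\sum_{a<b}w_\zeta(\{a\},\{b\})(v_a-v_b)^2=2\iint_{p<t}w_\zeta(\{v\le p\},\{v>t\})\,dp\,dt. \tag{4.4}$$

Write $h(p,t)\ge0$ for the last integrand at $\zeta=0$. Fix $p<t$, and let $q$ be the homogeneous Taylor term of degree $n$ of that integrand as a function of $\zeta$.

Put $t_i:=p+i(t-p)/(n+1)$, and consider the $n+1$ disjoint layers $\{t_{i-1}<v\le t_i\}$. For $J\subseteq\{1,\dots,n+1\}$, let $u^J$ be $u$ set to zero on the layers indexed by $J$. Every monomial of degree $n$ misses some layer, so

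$$\sum_J(-1)^{|J|}q(u^J)=0.$$

If $i\in J$, then step 2 applies to $u^J$, with $A=\{v\le t_{i-1}\}$ and $B=\{v>t_i\}$. Cauchy's estimate gives $|q(u^J)|\le Cr_2^{-n}h(t_{i-1},t_i)$. Solving for the term with $J=\emptyset$, we get

$$|q(u)|\le C\,(2/r_2)^n\sum_{i=1}^{n+1}h(t_{i-1},t_i).$$

Each linear map $(p,t)\mapsto(t_{i-1},t_i)$ preserves the half-plane $p<t$ and has determinant $1/(n+1)$. Integrating and using (4.4) therefore yields

$$\frac1{n!}\big|D^{n+2}K(0)[v,v,u,\dots,u]\big|\le C(n+1)^2(2/r_2)^n\,D^2K(0)[v,v]. \tag{4.5}$$

**4.** We return to $d$ variables. By (4.1), inequality (4.5) extends to complex $u$ with an additional factor $(8\mathrm e)^n$. Summing the Taylor series, polarising in $v$, and splitting into real and imaginary parts gives

$$\big|D^2K(\zeta)[v,v']-v^{\mathsf T}\Sigma v'\big|\le C\|\zeta\|_\infty|v|_\Sigma|v'|_\Sigma\qquad\text{for }\|\zeta\|_\infty\le c.$$

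So (3.1) holds even for $\|\zeta\|_\infty\le3r$ if $r$ is small. Cauchy's formula in $m-2$ variables, with radii $r/m$, gives (3.2).

**5.** The little Grothendieck inequality (see Pisier 2012, section 5) says the following. If a linear map $T$ from $\mathbb R^d$ to a Hilbert space satisfies $|Tu|\le M\|u\|_\infty$, and if vectors $h_j$ satisfy $\max_a\sum_jh_j(a)^2\le b$, then $\sum_j|Th_j|^2\le\frac\pi2bM^2$.

As in Bombal, Pérez-García and Villanueva (2004), we apply this to one argument after another. For an $n$-linear map with $|T(u_1,\dots,u_n)|\le M\prod_i\|u_i\|_\infty$, this gives

$$\sum_{j_1,\dots,j_n}|T(h_{j_1},\dots,h_{j_n})|^2\le(\tfrac\pi2b)^nM^2. \tag{4.6}$$

Let $h_j$ be the columns of $H$, and $\zeta=Hz$. Since $H^{\mathsf T}\Sigma H=I$, inequality (3.2) shows that

$$T(u_1,\dots,u_{m-2}):=\big(D^mK(\zeta)[He,h_j,u_1,\dots,u_{m-2}]\big)_{j=1}^d$$

admits $M=C_m$. As $\sum_jh_j(a)^2=g_a$, the first claim in (3.3) follows.

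The second claim does not depend on the choice of $H$. Order the coordinates so that $g_1\ge\dots\ge g_d$, and take $H$ lower triangular. Then $\sum_{j\ge i}h_j(a)^2\le g_i$ for every $a$. Classifying the entries by their smallest index, and applying (4.6) to $(h_j)_{j\ge i}$, we obtain

$$|D^m\widetilde K(z)|^2\le m\sum_i\ \sum_{j_2,\dots,j_m\ge i}\big|D^mK(\zeta)[h_i,h_{j_2},\dots,h_{j_m}]\big|^2\le C_m\sum_ig_i^{m-2}.\qquad\square$$

## 5. Lemmas for sections 1 and 2

Let $P$ be strongly Rayleigh with nonsingular $\Sigma$, and put

$$\delta:=|\kappa_3|+\varepsilon,\qquad \eta:=\sum_a\exp(-g_a^{-1/4}).$$

Then $\eta\le C_ng^n\varepsilon^2$ for every $n\ge0$. Sums of the form $\sum_ae^{-c/g_a}$ or $\sum_ae^{-c/\sqrt{g_a}}$ are at most $C\eta$. **Throughout this section, $\eta$ is assumed to be below a sufficiently small universal constant.** Then $g$ is small too.

Let $\gamma$ be the law on $\mathbb C^d$ with density $\pi^{-d}e^{-|z|^2}$. For polynomials $F$ in $z$ with real coefficients, $\|F\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$. Let $F\mapsto F^\circ$ be the linear map sending $z^\alpha$ to $\mathrm{He}_\alpha$, that is, the inverse of Bargmann's (1961) transform. We use the following standard facts, for which see Janson (1997).

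- We have $\mathrm EF^\circ(Z)^2=\|F\|^2$. Homogeneous polynomials of different degrees are orthogonal. A symmetric tensor $T$ of order $m$ satisfies $\|T[z,\dots,z]\|^2=m!\,|T|^2$.
- By hypercontractivity, the $L^p$ norm of a polynomial of degree at most $n$ in Gaussian variables is at most $(p-1)^{n/2}$ times its $L^2$ norm, for $p\ge2$.
- With the dot denoting complete contraction,

$$F_1^\circ F_2^\circ=\Big(\sum_{n\ge0}\frac1{n!}D^nF_1\cdot D^nF_2\Big)^{\!\circ}. \tag{5.1}$$

Put $W(z):=\widetilde K(z)-\frac12z\cdot z$. Its Taylor polynomial of order four is

$$V(z):=\tfrac16\kappa_3[z,z,z]+\tfrac1{24}\kappa_4[z,z,z,z].$$

The function $e^{W(z)}=\sum_\alpha z^\alpha\,\mathrm E\,\mathrm{He}_\alpha(Y)/\alpha!$ is entire. Its Taylor polynomials $T_k$ satisfy

$$T_k^\circ=p_k,\qquad T_4=1+V,\qquad \mathrm EF^\circ(Y)=\langle F,T_k\rangle\quad\text{if }\deg F\le k. \tag{5.2}$$

Unmarked sums below run over $x\in\mathbb Z^d$, with $F^\circ$ evaluated at $y(x)$.

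**Lemma 5.1.** *For any centre $\mu$ and any $F$ of degree at most $n$,*

$$\Big|\sum\varphi F^\circ-\mathrm EF^\circ(Z)\Big|\le C\,2^{n/2}\eta\,\|F\|,\qquad \sum\varphi\,|F^\circ|\le2\cdot3^n\|F\|.$$

*If $n\le4$, then also $\sum\varphi\,|F^\circ|\ge c\|F\|$.*

*Proof.* Let $\rho(k):=e^{-\pi^2k^{\mathsf T}\Sigma k}$ and $\vartheta:=\sum_{k\in\mathbb Z^d\setminus\{0\}}\rho(k)$. We argue as in Banaszczyk (1995). Poisson summation gives $\sum_k\rho(k-b)\le1+\vartheta$ for every $b\in\mathbb R^d$. If $b$ is the $a$th column of $G/g_a$, then $\rho(k-b)\ge e^{\pi^2/g_a}\rho(k)$ whenever $k_a\ge1$. Summing over both signs and all $a$ gives $\vartheta\le C\eta(1+\vartheta)$. Hence $\vartheta\le C\eta\le1$.

For $\xi\in\mathbb R^d$ we have $\mathrm E[F^\circ(Z)e^{i\xi\cdot Z}]=e^{-|\xi|^2/2}F(i\xi)$, and by Cauchy–Schwarz

$$|F(i\xi)|^2\le\|F\|^2\sum_{j\le n}\frac{|\xi|^{2j}}{j!}\le2^ne^{|\xi|^2/2}\|F\|^2.$$

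Poisson summation, where $|\xi|^2=4\pi^2k^{\mathsf T}\Sigma k$, now bounds the first error in the lemma by $2^{n/2}\vartheta\|F\|$.

Applying this to $1$ and to $(F^\circ)^2$, and using hypercontractivity, gives

$$\sum\varphi\le2,\qquad\Big|\sum\varphi\,(F^\circ)^2-\|F\|^2\Big|\le6^n\vartheta\|F\|^2.$$

Cauchy–Schwarz yields the second claim. For $n\le4$ we get $\sum\varphi(F^\circ)^2\ge\frac12\|F\|^2$, and likewise $\sum\varphi(F^\circ)^4\le C\|F\|^4$. Hölder's inequality yields the last claim. $\square$

The next lemma localises the Fourier integral without a loss exponential in $d$.

**Lemma 5.2.** *Let $\theta$ be real with $\|\theta\|_\infty\le r$. The law on $[-\pi,\pi]^d$ with density proportional to $t\mapsto|\mathrm Ee^{(\theta+it)\cdot X}|^2$ gives mass at most $C\eta$ to $\{\|t\|_\infty>r\}$.*

*Proof.* For $\beta\in[0,1]$, multiply the density by $\prod_a(1-\beta\sin^2(t_a/2))^N$ and normalise, obtaining a law $\lambda_\beta$. The function $\ell(\beta):=\lambda_\beta(\|t\|_\infty>r)$ is continuous. Fix the integer $N$ so large that $\ell(1)\le\frac12$. We show that

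$$\ell(\beta)\le\tfrac12\quad\Longrightarrow\quad\ell(\beta)\le C\eta. \tag{5.3}$$

Since $C\eta<\frac12$, continuity then gives $\ell(0)\le C\eta$.

On $[-r,r]^d$ the density is even. By (3.1) and the log-concavity of the new factors, its negative logarithm has a Hessian at least $\Sigma$ there. The inequality of Brascamp and Lieb (1976) says that a density $e^{-\Psi}$ on a convex set, with $D^2\Psi\ge A>0$, satisfies

$$\operatorname{Var}h\le\mathrm E\,\nabla h^{\mathsf T}A^{-1}\nabla h. \tag{5.4}$$

So, conditionally on the cube, $t_a$ has second moment at most $g_a$. If $\ell(\beta)\le\frac12$, then

$$\lambda_\beta(|t_a|\le2\sqrt{g_a})\ge\tfrac38. \tag{5.5}$$

Up to a constant factor, the density of $\lambda_\beta$ is the characteristic function of a symmetric strongly Rayleigh vector $S$. To obtain $S$, add independent binomial coordinates with parameters $N$ and $p$, where $4p(1-p)=\beta$, to the tilted $X$, and subtract an independent copy of the result.

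Integrating out the other variables shows that the density of $t_a$ is proportional to the characteristic function $\psi$ of $S_a$ given $S_b=0$ for all $b\ne a$. This conditional law is a symmetric shifted Bernoulli convolution, with parameters $p_j$ and variance $v$, say. As $\psi\ge0$, we have for $|\tau|\le\pi$

$$1-\tfrac12v\tau^2\le\psi(\tau)=\prod_j\big(1-4p_j(1-p_j)\sin^2\tfrac\tau2\big)^{1/2}\le e^{-2v\tau^2/\pi^2}.$$

Thus $\int_{-\pi}^\pi\psi\ge\min\{1,v^{-1/2}\}$, and the density of $t_a$ is at most $\max\{1,\sqrt v\}\,e^{-2v\tau^2/\pi^2}$. Since $g_a$ is small, (5.5) forces $v\ge c/g_a\ge1$. Integrating the density bound gives $\lambda_\beta(|t_a|>r)\le Ce^{-c/g_a}$. Summing over $a$ proves (5.3). $\square$

Let $\Omega:=\{z\in\mathbb C^d:\|Hz\|_\infty\le2r\}$, so that $\gamma(\Omega)\ge1-C\eta$. Let $\nu$ be $\gamma$ conditioned on $\Omega$, and write $\|F\|_{\nu,p}$ for the $L^p(\nu)$ norm of $|F|$.

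**Lemma 5.3.** *For $1\le p<\infty$,*

$$\|D^jW\|_{\nu,p}\le C_p\,\delta\quad(0\le j\le3),\qquad \|D^jW\|_{\nu,p}\le C_j\,g^{(j-4)/2}\varepsilon\quad(j\ge4),$$

$$\|W-V\|_{\nu,p}\le C_p\sqrt g\,\varepsilon,\qquad \int e^{4|W|}\,d\nu\le4e^{C\delta^2}.$$

*Proof.* Let $F$ be tensor valued and holomorphic near $\Omega$. As $\nu$ is invariant under $z\mapsto e^{i\alpha}z$, we have $\int F\,d\nu=F(0)$. As $\Omega$ is convex, (5.4) gives

$$\|F\|_{\nu,2}^2\le|F(0)|^2+\|DF\|_{\nu,2}^2. \tag{5.6}$$

Applying (5.4) to $|F|^p$ and using Hölder's inequality gives $\|F\|_{\nu,2p}^2\le\|F\|_{\nu,p}^2+Cp^2\|DF\|_{\nu,2p}^2$. Hence, for $p$ a power of two, which is enough,

$$\|F\|_{\nu,p}\le C_p\big(|F(0)|+\|DF\|_{\nu,p}\big). \tag{5.7}$$

The claim for $j\ge4$ holds pointwise by (3.3). The claim for $j\le3$ follows by iterating (5.7), since $W,DW,D^2W$ vanish at $0$ and $D^3W(0)=\kappa_3$. Five applications of (5.7) give the bound for $W-V$.

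Finally let $h:=\operatorname{Re}(\alpha W)$ with $\alpha\in\{\pm4\pm4i\}$. By (3.1), its real Hessian has operator norm at most $1$ on $\Omega$. So for $t\in[0,1]$, the law $\nu_t$ proportional to $e^{th}\nu$ satisfies (5.4) with $A=I$. For $J(t):=\int|\nabla h|^2d\nu_t$, we get

$$J'(t)=\operatorname{Cov}_{\nu_t}(h,|\nabla h|^2)\le\sqrt{J(t)}\sqrt{4J(t)}=2J(t).$$

Therefore

$$\frac{d^2}{dt^2}\log\int e^{th}d\nu=\operatorname{Var}_{\nu_t}h\le \mathrm e^2J(0)\le C\delta^2.$$

As $\int h\,d\nu=0$, this gives $\int e^hd\nu\le e^{C\delta^2}$. The sum of $e^h$ over the four values of $\alpha$ dominates $e^{4|W|}$. $\square$

**Lemma 5.4.** *If $\deg F\le k$, $\|F\|\le M$, and $\delta\le M$, then*

$$\sum|P-\varphi F^\circ|\le2\,\|e^W-F\|_{\nu,2}+C_{k,M}\,\eta^{1/4}.$$

*Proof.* Constants in this proof may depend on $k$ and $M$.

**1.** We use the cutoff $\chi(x):=\Pr(\|H(y+Z)\|_\infty\le2r)$. Let $u$ be the $a$th column of $G/\sqrt{g_a}$. Then

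$$\|u\|_\infty\le\sqrt g\le r,\qquad |u|_\Sigma=1,\qquad (Hy)_a=\sqrt{g_a}\;u\cdot(x-\mu).$$

By (3.1), $K(\pm u)\le1$. By Lemma 5.1 with a shifted centre, $\sum\varphi\,e^{\pm u\cdot(x-\mu)}\le2\sqrt{\mathrm e}$. So $\{|(Hy)_a|>r\}$ has mass at most $Ce^{-r/\sqrt{g_a}}$ under both $P$ and $\varphi$. Together with the Gaussian tail bound for $(HZ)_a$, this gives

$$\sum(P+\varphi)(1-\chi)\le C\eta. \tag{5.8}$$

**2.** For $z=p+iq$ with $p,q\in\mathbb R^d$,

$$|e^{W(z)}|^2\,\gamma(dz)=\pi^{-d}e^{-2|p|^2}\,|\mathrm Ee^{z\cdot Y}|^2\,dp\,dq.$$

Parseval's identity gives

$$\int_{\|Hq\|_\infty\le\pi}|\mathrm Ee^{z\cdot Y}|^2dq=(2\pi)^d\sqrt{\det\Sigma}\,\sum P(x)^2e^{2p\cdot y}.$$

Completing the square gives

$$2^d\sqrt{\det\Sigma}\int_{\|Hp\|_\infty\le r}e^{2p\cdot y-2|p|^2}dp=\frac{\chi(x)}{\varphi(x)}.$$

Hence $\sum P^2\chi/\varphi$ is the $\gamma$-integral of $|e^W|^2$ over $\{\|Hp\|_\infty\le r,\ \|Hq\|_\infty\le\pi\}$. By Lemma 5.2, restricting further to $\|Hq\|_\infty\le r$ costs at most a factor $1+C\eta$. The remaining set lies in $\Omega$. With Lemma 5.3 we obtain

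$$\sum P^2\chi/\varphi\le\|e^W\|_{\nu,2}^2+C\eta. \tag{5.9}$$

**3.** The derivatives of $e^W$ at $0$ are sums of tensor products of cumulants of orders at least three. So $\|T_{2k}\|\le C$ by (3.3). By (5.2) and hypercontractivity, $\mathrm EF^\circ(Y)^2\le C$. Cauchy–Schwarz, (5.8), and Lemma 5.1 now give

$$\Big|\sum PF^\circ\chi-\langle F,T_k\rangle\Big|\le C\sqrt\eta,\qquad \sum\varphi\,(F^\circ)^2\chi\le\|F\|^2+C\eta.$$

Replacing $\gamma$ by $\nu$ changes $\|F\|^2$ and $\langle F,T_k\rangle$ by at most $C\sqrt\eta$, again by hypercontractivity. Moreover $\int F\,\overline{T_k}\,d\nu=\int F\,\overline{e^W}\,d\nu$ by rotation invariance. Expanding the square and using (5.9), we arrive at

$$\sum(P-\varphi F^\circ)^2\chi/\varphi\le\|e^W-F\|_{\nu,2}^2+C\sqrt\eta.$$

By Cauchy–Schwarz and $\sum\varphi\le2$, this bounds $\sum|P-\varphi F^\circ|\chi$ as required. The rest, $\sum|P-\varphi F^\circ|(1-\chi)$, is at most $C\sqrt\eta$ by (5.8) and Cauchy–Schwarz. $\square$

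Let $Q(x):=\mathrm N_{\mu,\Sigma}(x+[-\frac12,\frac12]^d)$, so that $2\Delta=\sum|P-Q|$. With $U$ uniform on $[-\frac12,\frac12]^d$, put $S_n(z):=\mathrm E(U\cdot Hz)^n/n!$. This vanishes for odd $n$.

**Lemma 5.5.** *We have $Q=\varphi\sum_{n\ge0}S_n^\circ$, $\|S_2\|^2=|G|^2/288$, and*

$$\sum\varphi\,|S_n^\circ|\le2\,(3/\sqrt t\,)^n\,e^{t^2|G|^2}\qquad\text{for }0<t\le\sigma^2.$$

*Proof.* With $u:=H^{\mathsf T}U$, we have $Q(x)=\mathrm E\varphi(x-U)=\varphi(x)\,\mathrm Ee^{u\cdot y-|u|^2/2}$. The generating function of the Hermite polynomials gives the series.

With primes denoting independent copies, $\|S_n\|^2=\mathrm E(U^{\mathsf T}GU')^n/n!$. This gives the value for $n=2$. Applying $\mathrm Ee^{b\cdot U}\le\mathrm Ee^{b\cdot Z/\sqrt{12}}$ twice, we get

$$\sum_nt^n\|S_n\|^2\le\mathrm Ee^{tZ^{\mathsf T}GZ'/12}=\det(I-t^2G^2/144)^{-1/2}\le e^{t^2|G|^2}.$$

Now use Lemma 5.1. $\square$

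Define $\mathrm{He}_j(\cdot\,;v)$ by $e^{\lambda t-\lambda^2v/2}=\sum_j\lambda^j\mathrm{He}_j(t;v)/j!$. The last lemma uses vanishing contractions, as in Nualart and Peccati (2005).

**Lemma 5.6.** *Consider a sequence of laws with $g\to0$ and $\delta$ bounded. Let $A=V$. If moreover $\sigma\to\infty$ and $|G|$ is bounded, $A$ may be any fixed real linear combination of $V$ and $S_2$. Then, for each $j$,*

$$\mathrm E\Big((A^j)^\circ(Z)-\mathrm{He}_j\big(A^\circ(Z);\|A\|^2\big)\Big)^2\to0.$$

*Proof.* Write $A=\sum_{m=2}^4A_m[z,\dots,z]$ with symmetric tensors $A_m$, whose norms are bounded. For $0<l<m$, regard $A_m$ as a $d^l\times d^{m-l}$ matrix. We first show that its operator norm tends to zero.

For $m=2$, the tensor is a multiple of $H^{\mathsf T}H$, which has operator norm $\sigma^{-2}$. For $m\ge3$ and $l\in\{1,m-1\}$, use (3.3). There remains the selfadjoint map $B\mapsto\kappa_4[\cdot,\cdot,B]$ on symmetric matrices. If $0\le B\le I$, let $\xi$ have the law $\mathrm N_{0,HBH^{\mathsf T}}$. For unit vectors $e$, inequality (3.2) gives

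$$|\kappa_4[e,e,B]|=\big|\mathrm E\,D^4K(0)[He,He,\xi,\xi]\big|\le C\,\mathrm E\|\xi\|_\infty^2\le C\Big(\sum_ag_a^3\Big)^{1/3}\le C(g\varepsilon^2)^{1/3}.$$

Applying this to the positive and negative parts of an eigenmatrix bounds every eigenvalue of the map by $C(g\varepsilon^2)^{1/3}\to0$.

Now apply (5.1) to $A$ and $A^j$, and expand by the Leibniz rule into boundedly many terms. The term without contraction is $A^{j+1}$. The terms in which a tensor from $A$ is completely contracted with one tensor of the same order from $A^j$ add up to $j\|A\|^2A^{j-1}$.

In every other term, the tensor $A_m$ from $A$ shares $l$ indices with some tensor $A_{m'}$ from $A^j$, where $0<l<\max\{m,m'\}$. The norm of this contraction is at most one of the above operator norms times a bounded Euclidean norm. Each remaining tensor costs a bounded factor, by Cauchy–Schwarz. Thus, in $L^2$,

$$A^\circ(A^j)^\circ=(A^{j+1})^\circ+j\|A\|^2(A^{j-1})^\circ+o(1).$$

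This is the Hermite recursion. Induction and hypercontractivity finish the proof. $\square$

## 6. Proofs for sections 1 and 2

*Proofs of Theorems 1.1 and 2.1.* The standing assumption of section 5 holds if $\varepsilon$ is small. It also holds eventually, with $\eta\to0$, if $g\to0$ and $\varepsilon$ is bounded. By (3.3), $s$ lies between universal multiples of $|\kappa_3|+|G|$.

**1.** *Proof of (2.1) and (2.2).* Let $\delta\le c$ and $\rho:=\max\{|\kappa_3|^{1/3},\varepsilon^{1/4}\}\le1$. Since $g\le\varepsilon$, Lemma 5.3 gives $\|D^jW\|_{\nu,p}\le C_{j,p}\,\rho^j$ for all $j\ge1$. By the chain rule,

$$|D^{k+1}e^W|\le|e^W|\sum_\Pi\prod_{B\in\Pi}|D^{|B|}W|,$$

with $\Pi$ running over the partitions of $\{1,\dots,k+1\}$. Using (5.6) $k+1$ times, and then Hölder's inequality and Lemma 5.3, we get

$$\|e^W-T_k\|_{\nu,2}\le\|D^{k+1}e^W\|_{\nu,2}\le C_k\rho^{k+1}.$$

Also $\|T_k\|\le C_k$ and $\eta^{1/4}\le C_k\varepsilon^{(k+1)/4}$. Lemma 5.4 with $F=T_k$ yields (2.2). The case $k=3$, together with $\sum\varphi|p_3-1|\le C|\kappa_3|$ from Lemma 5.1, yields (2.1).

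**2.** *Proof of (1.1).* For small $s$, combine (2.2) for $k=4$ with Lemma 5.5 for $t=1/|G|$. This gives

$$\sum\big|P-Q-\varphi\,(V-S_2)^\circ\big|\le Cs^{5/4}.$$

By orthogonality, $\|V-S_2\|=s$. So by Lemma 5.1 there is a universal $s_*>0$ with

$$cs\le\Delta\le Cs\qquad\text{if }s\le s_*. \tag{6.1}$$

As $\Delta\le1$, inequality (1.1) follows for every $s$.

**3.** *Proof of (1.2).* Let $\sigma\ge1$. Let $\Sigma_j,s_j,\Delta_j$ belong to the law of $(X_1,\dots,X_j)$, and put $s_0:=0$. This law is strongly Rayleigh, and $\Sigma_j\ge\sigma^2I$. Also $\Delta_j\le\Delta$, since rounding commutes with taking marginals.

Eigenvalue interlacing gives $|\Sigma_j^{-1}|^2\le|\Sigma_{j-1}^{-1}|^2+\sigma^{-4}$. Up to a rotation, the standardised cumulant tensors for $j-1$ are restrictions to a hyperplane of those for $j$. By the first inequality in (3.3), their squared norms differ by at most $C\sigma^{-2}$ for the orders three and four. Hence $s_j^2\le s_{j-1}^2+C\sigma^{-2}$. If $0<b<s$, the first $j$ with $s_j>b$ therefore satisfies

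$$b^2<s_j^2\le b^2+C\sigma^{-2},\qquad\Delta\ge\Delta_j. \tag{6.2}$$

If $s>s_*$ and $\sigma$ exceeds a universal constant, take $b=s_*/2$. Then (6.1) applies to the marginal and gives $\Delta\ge cs_*/2$. With (6.1) itself, this proves (1.2).

**4.** *Proof of (1.3) and (2.3).* For (1.3) it suffices to consider a sequence of laws with $\sigma\to\infty$ along which $s$ converges in $[0,\infty]$.

First let the limit be finite. Then $\delta$ and $|G|$ are bounded and $g\to0$. Passing to a subsequence, we may assume $\|V\|\to a$ and $\|S_2\|\to b$, so that $s^2\to a^2+b^2$.

Fix $J\in\mathbb N$. We have $\sum_{j>J}|W|^j/j!\le2^{-J}e^{2|W|}$, and $\|W^j-V^j\|_{\nu,2}\to0$ by Lemma 5.3. Lemma 5.4 thus gives

$$\limsup\sum\Big|P-\varphi\sum_{j\le J}\frac{(V^j)^\circ}{j!}\Big|\le M\,2^{-J}, \tag{6.3}$$

with $M$ depending on the sequence but not on $J$.

The function $\log\mathrm Ee^{U\cdot Hz}$ is even, with quadratic term $S_2$. Its Taylor term of even degree $m\ge4$ is a constant multiple of $\sum_i(Hz)_i^m$. The squared norm of this sum is

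$$m!\sum_{i,l}G_{il}^m\le m!\,g^{m-2}|G|^2\to0.$$

Hence $\|S_{2j}-S_2^j/j!\|\to0$ for each $j$. By Lemma 5.1, and Lemma 5.5 with $t=36$, inequality (6.3) also holds with $Q,S_2$ in place of $P,V$.

For $A$ as in Lemma 5.6 and $j\ge1$, we have $\mathrm E(A^j)^\circ(Z)=0$. So the moments of $A^\circ(Z)$ converge to those of the centred normal law with variance $\lim\|A\|^2$. By Lemma 5.1, the same holds under the lattice weights $\varphi$, whose total mass tends to $1$.

Since this applies to all linear combinations, $(V^\circ,S_2^\circ)$ converges under these weights to $(aZ_1,bZ_2)$, in law and with all moments. Lemmas 5.6 and 5.1 now give

$$\sum\varphi\,\Big|\sum_{j\le J}\frac{(V^j)^\circ-(S_2^j)^\circ}{j!}\Big|\ \longrightarrow\ \mathrm E\,\Big|\sum_{j\le J}\frac{\mathrm{He}_j(aZ_1;a^2)-\mathrm{He}_j(bZ_2;b^2)}{j!}\Big|.$$

Letting $J\to\infty$, we conclude that

$$\Delta\to\tfrac12\,\mathrm E\big|e^{aZ_1-a^2/2}-e^{bZ_2-b^2/2}\big|=2\Phi\big(\tfrac12\sqrt{a^2+b^2}\,\big)-1.$$

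The equality holds since the middle expression is the total variation distance between $\mathrm N_{(a,0),I}$ and $\mathrm N_{(0,b),I}$.

If instead $s\to\infty$, apply what was just proved to the marginals in (6.2). This gives $\liminf\Delta\ge2\Phi(b/2)-1$ for every $b>0$, and hence $\Delta\to1$. Thus (1.3) holds.

The argument for (6.3), and Lemma 5.6 for $A=V$, need only $g\to0$ and bounded $\delta$. So the same proof, with $\varphi,0$ in place of $Q,S_2$, gives (2.3). $\square$

*Proofs for Remarks 1.2 and 2.2.* Apart from the lower bound in Remark 2.2(b), the claims follow from the theorems by computing moments.

For that bound, consider the unit vectors $v_a$ with $v_a\cdot Y=(X_a-\mu_a)/\sqrt{\Sigma_{aa}}$. Their Gram matrix is a principal submatrix of the normalised Laplacian, and so has eigenvalues at most $2$. By the Schur product theorem, the same holds for its entrywise fourth power, which is the Gram matrix of the $v_a^{\otimes4}$. Since $X_a$ is symmetric binomial with parameter $n$,

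$$2|\kappa_4|^2\ge\sum_a\kappa_4[v_a,v_a,v_a,v_a]^2=4d/n^2.$$

By (2.2) for $k=4$ and Lemma 5.1, we have $\sum|P-\varphi|\ge c|\kappa_4|-C\varepsilon^{5/4}$. As $\varepsilon\le4A\sqrt d/n$, the claim follows. $\square$

## Notes on the references

Van Nerven's result is quoted through Mattner (2025). The statements attributed to Mattner, to Diakonikolas, Kane and Stewart, and to Michelen and Sahasrabudhe follow the arXiv versions. The other works are cited without a fresh comparison with the originals.
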